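# Subspace Clustering by Log-determinant Cuts without Conditioning Assumptions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The function $F(X)=\log\det(I+X^TX)$ is widely used in place of the rank in subspace clustering. We study the partitioning problem that it defines: split the $n$ columns of a data matrix $A$ so that $F(A_S)+F(A_{S^c})-F(A)$ is small relative to the number of prescribed pairs that are separated. This objective is twice the mutual information across a cut of a Gaussian vector. The best published approximation ratio we know for it is $O(\sqrt{n/\log n})$.

We give a randomized polynomial-time algorithm with ratio $e^{O(\sqrt{\log n})}$ for every rational input, whatever its condition number. The same ratio holds for positive weighted sums of such objectives. A second algorithm has ratio $O(\log^3 n\,\log 2\kappa)$ at condition number $\kappa$. For the Schatten-$p$ version of the objective with fixed $0<p<2$, which includes the nuclear norm, it has ratio $O(p^{-1}\log^3n)$ on all rational data. Balanced partitions follow, with the balance relaxed from $1/3$ to $1/4$.

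As an application, we approximately cluster two subspaces of comparable sample size that share almost linearly many dimensions. The points may be adversarial, provided they are sufficiently many and in general position. The noise may be adversarial, provided it is below a fixed power of the general-position margin.

**Categories and Subject Descriptors:** I.5 [**Pattern Recognition**]: Clustering; F.2 [**Analysis of Algorithms and Problem Complexity**]

**Keywords:** Subspace clustering, rank approximation, log-determinant, sparsest cut, mutual information

## 1. INTRODUCTION

Images, motion trajectories and many other kinds of data lie near a union of low-dimensional subspaces. Subspace clustering seeks groups of points whose ranks add up to little more than the rank of the whole data set. Because any noise destroys exact rank, a smooth substitute is used. Peng, Kang, Li and Cheng [20] advocate

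$$F(X)=\log\det(I+X^TX)=\sum_i\log(1+\sigma_i^2).$$

Their argument is that $F$, unlike the nuclear norm, remains close to the rank when singular values differ widely. They minimize $F$ over representation matrices, turn the result into an affinity graph, and cut that graph. Their theory concerns stationary points and does not address the quality of the partition.

We ask whether a partition that is nearly optimal for $F$ can be found efficiently by means of affinity graphs, precisely when the singular values differ widely. We measure a partition of the columns of $A$ by

$$F(A_S)+F(A_{S^c})-F(A).\tag{1}$$

The difficulty is that (1) mixes very different scales. Many weak correlations across the cut contribute their squares, while one nearly shared direction contributes the logarithm of the signal-to-noise ratio. That logarithm can exceed $n$ for inputs of polynomial length. A ratio that is polylogarithmic in the condition number can therefore be vacuous.

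Our contributions are as follows.

- We approximate the sparsest cut for (1) within $e^{O(\sqrt{\log n})}$ on all rational inputs (Theorem 3.1). This covers the mutual information of every nondegenerate Gaussian vector with rational covariance, and weighted sums over several views or scales.
- We obtain polylogarithmic ratios for polynomially conditioned inputs, and for Schatten-$p$ objectives with fixed $0<p<2$ at any conditioning (Theorem 3.2).
- We derive a recovery guarantee for two dependent subspaces that tolerates small noise and assumes no distribution on the points (Theorem 4.1).

The algorithms are new; we do not analyze the algorithm of [20], and we report no experiments. Section 2 reviews related work. Section 3 gives the formulation, the algorithms and their analysis. Section 4 applies them to subspace clustering, and Section 5 concludes.

## 2. RELATED WORK

### 2.1 Subspace Clustering

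Low-rank representation is exact for independent subspaces [16]. For intersecting subspaces, the guarantees of [24, 14, 2] assume randomly drawn points. The log-determinant was proposed as a rank heuristic in [7]. Ma et al. [17] cluster by greedily decreasing a weighted relative of (1), and Qiu and Sapiro [21] use its nuclear-norm version as a training loss.

### 2.2 Submodular Cuts

The function (1) is symmetric and submodular, so it can be minimized over nontrivial cuts [19]. The minimizer, however, may split off a single point. For sparsest and balanced cuts, Svitkina and Fleischer [27] achieve ratio $O(\sqrt{n/\log n})$ for every submodular function. They also show that this is optimal when only function values are available.

Logarithmic ratios are known for graphs [13, 15] and polymatroidal networks [6], where the underlying graph is given. Here no graph is given. Korhonen and Oum [11] compute optimal hierarchical decompositions of integer-valued cut functions, in time exponential in the square of the width.

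### 2.3 Sources of the Techniques

We follow the metric approach of [13, 15] and use Sra's S-divergence [26]. Several lemmas adapt known ideas:

- Lemma 3.1 is a fixed-point argument of Cartan's type, with a rank analogue in [10].
- Lemma 3.2 was suggested by local approximation arguments in [25, 5].
- Lemma 3.3 uses ball growing, as in [18].
- Lemma 3.4 is related to the conditioning technique of [23].
- The weights in Lemma 3.5 play the role of the boundary weights in [22].
- The iteration in Lemma 3.6 is a variant of Forster and operator scaling [8, 9].

## 3. FORMULATION AND OPTIMIZATION

### 3.1 Log-determinant Cuts

Let $V=\{1,\dots,n\}$ with $n\ge2$. For a positive definite $n\times n$ matrix $K$, write $K_P$ for a principal submatrix and $K_{P|U}=K_P-K_{PU}K_U^{-1}K_{UP}$. For disjoint $P,Q,U\subseteq V$, put

$$\mu_K(P;Q|U)=\log\det K_{P|U}-\log\det K_{P|U\cup Q},\qquad \mu_K(S)=\mu_K(S;S^c|\emptyset).$$

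This is twice a conditional mutual information of $N(0,K)$. It is therefore nonnegative, is symmetric in $P$ and $Q$, and obeys the chain rule and data processing. In terms of the canonical correlations $\rho_j$ between $P$ and $Q$ given $U$, it equals $\sum_j\lambda_j$, where $\lambda_j=-\log(1-\rho_j^2)$.

For $K=I+A^TA$, the value $\mu_K(S)$ is (1).

A *log-det sum* is a function $f=\sum_v\omega_v\mu_{K^{(v)}}$, given by a list of positive rational weights and rational positive definite matrices. We define $f(P;Q|U)$ by the same sum. For disjoint $R$ and $U$, the *minor* $g(S)=f(S;R\setminus S|U)$ is the log-det sum on $R$ with matrices $K^{(v)}_{R|U}$. The chain rule gives

$$g(S\cap R)\le f(S)\qquad\text{for all }S\subseteq V.\tag{2}$$

For weights $W$ on unordered pairs, let $W(S)$ be the total weight of the pairs separated by $S$, and let $\langle W,d\rangle=\sum_{i<j}W_{ij}d_{ij}$. We are given a set of *must-link* pairs and an unweighted *demand graph* $G$. A cut is *admissible* if it separates no must-link pair. The sparsest cut problem is

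$$\phi^*=\min\{f(S)/G(S):\ S\text{ admissible},\ G(S)>0\},\tag{3}$$

and we assume that it is feasible.

Throughout, "poly" means a polynomial in the bit length of the input. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. All algorithms are randomized and succeed with probability at least $1-2^{-n}$.

**THEOREM 3.1.** *For every log-det sum $f$, problem (3) can be approximated within $e^{O(\sqrt{\log n})}$ in polynomial time.*

**THEOREM 3.2.** *(a) If every $K^{(v)}$ has condition number at most $\kappa$, problem (3) can be approximated within $O(\log^3n\,\log2\kappa)$ in polynomial time.*

*(b) Let $0<p<2$, let $A$ be any rational matrix, and let $\|\cdot\|_p$ be the Schatten (quasi-)norm. For*

$$f(S)=\|A_S\|_p^p+\|A_{S^c}\|_p^p-\|A\|_p^p,$$

*problem (3) can be approximated within $O(p^{-1}\log^3n)$, in time polynomial in the input length and $1/p$.*

### 3.2 The S-divergence

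For positive definite $X$ and $Y$, let $\theta_j$ be the eigenvalues of $X^{-1}Y$, and define

$$\mathsf S(X,Y)=\log\det\frac{X+Y}2-\frac12\log\det XY=\sum_j\log\cosh\Big(\frac12\log\theta_j\Big).$$

This function is invariant under simultaneous congruence and additive over direct sums. Sra [26, Theorem 3.1] proved that $\Delta=\sqrt{\mathsf S}$ is a metric. Since the Schur complement is concave,

$$\mathsf S(X,Y)\ge\mathsf S(X_U,Y_U)+\mathsf S(X_{U^c|U},Y_{U^c|U}).\tag{4}$$

In particular, the map $K\mapsto K_{R|U}$ does not increase $\Delta$.

Let $D_S$ be the diagonal matrix with entries $+1$ on $S$ and $-1$ elsewhere. Then $\mu_K(S)=\mathsf S(K,D_SKD_S)$. The triangle inequality gives

$$\Big|\sqrt{\mu_K(P;Q|U)}-\sqrt{\mu_{K'}(P;Q|U)}\Big|\le2\Delta(K,K'),\tag{5}$$

and, for every log-det sum $g$,

$$g(S\triangle T)\le2g(S)+2g(T).\tag{6}$$

Suppose the coordinates are partitioned into groups, and let $X$ be a uniformly random union of groups. Let $g^*$ be the maximum of $g$ over such unions. Pairing $X$ with $X\triangle T$ for a maximizer $T$, inequality (6) gives

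$$\mathbb E\,g(X)\ge g^*/4,\qquad\Pr[g(X)\ge g^*/4]\ge1/2.\tag{7}$$

**LEMMA 3.1.** *There is a positive definite $Y$, block diagonal with respect to the groups, such that $\mathsf S(K,Y)\le\mathbb E\,\mu_K(X)$.*

PROOF. The function $\psi(Y)=\mathbb E\,\mathsf S(Y,D_XKD_X)$ is coercive, so it has a minimizer.

Any two distinct positive definite matrices lie on a curve $Y_t=Le^{t\Lambda}L^T$ with $L$ invertible and $\Lambda\ne0$ diagonal. Along this curve $\log\det Y_t$ is affine. For positive definite $M$, the function

$$\log\det(e^{t\Lambda}+M)=\log\sum_{I}e^{t\,\mathrm{tr}\Lambda_I}\det M_{I^c}$$

is strictly convex. Hence the minimizer $Y$ is unique.

Since $\psi$ is invariant under conjugation by every $D_X$, so is $Y$. Thus $Y$ is block diagonal, and $\mathsf S(K,Y)=\psi(Y)\le\psi(K)=\mathbb E\,\mu_K(X)$. □

### 3.3 Optimization Algorithm

Let $\mathcal D$ be the polytope of pseudometrics $d$ on $V$ that satisfy $0\le d\le1$, vanish on must-link pairs, and have $\langle G,d\rangle\ge1$. It contains the cut metric of every feasible cut.

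We maintain a point $d\in\mathcal D$. Each round first finds two sets that are far apart in $d$ but strongly correlated. It then converts them into a signed affinity $W$ with $W(S)\le f(S)$ for all $S$, and uses $W$ to update $d$.

#### 3.3.1 Computing a separated pair

Fix $z\in[0,1]^V$ and $\delta>0$. Define the cells $I_k=\{i:k\delta\le z_i<(k+1)\delta\}$. Let $E$ and $O$ be the unions of the even and of the odd cells. There are six *tests at scale $\delta$*, each consisting of a family of groups and a conditioning set $U$:

- The groups are the even cells, and $U=\emptyset$.
- The groups are the odd cells, and $U=E$.
- For each $j\in\{0,1,2,3\}$, the groups are the sets $I_k\cup I_{k+1}$ with $k\equiv j\pmod4$, and $U$ is the rest of $E$.

In each test, points of different groups differ in $z$ by more than $\delta$. Assign each group to $P$ or $Q$ by a fair coin. Let $m_\delta(K)$ be the sum over the six tests of $\mathbb E\,\mu_K(P;Q|U)$.

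Call a positive definite matrix *$\ell$-local* if both it and its inverse vanish at $(i,j)$ whenever $|z_i-z_j|\ge\ell$.

**LEMMA 3.2.** *There is a $3\delta$-local matrix $K'$ with $\Delta(K,K')\le26\sqrt{m_\delta(K)}$.*

PROOF. Put $m=m_\delta(K)$, and define

$$\Gamma(Z)=\begin{pmatrix}I&0\\Z&I\end{pmatrix},\qquad\Sigma(Z)=\Gamma(Z)\Gamma(Z)^T.$$

A congruence by $\Gamma(-(Z+Z')/2)$ shows that

$$\mathsf S(\Sigma(Z),\Sigma(Z'))=F\big((Z-Z')/2\big).\tag{8}$$

Write $K=\Gamma(Z)(K_E\oplus K_{O|E})\Gamma(Z)^T$. By Lemma 3.1 and the first two tests, each of $K_E$ and $K_{O|E}$ is within divergence $m$ of a matrix that is block diagonal in the cells. A congruence acting within the cells changes no test value and preserves zero blocks between cells. So we may assume that both approximants are identities. Then $\Delta(K,\Sigma(Z))\le\sqrt{2m}$.

In the remaining test $j$, let $E_j$ and $O_j$ be the even and odd points of the groups, and put $Z_j=Z[O_j,E_j]$. The corresponding minor of $\Sigma(Z)$ is $\Sigma(Z_j)$. Apply Lemma 3.1 to the corresponding minor of $K$. Together with (4), this gives a matrix $Y_j$, block diagonal in the groups, with $\Delta(\Sigma(Z_j),Y_j)\le3\sqrt m$.

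Write $Y_j=\Gamma(Z_j')(Y'\oplus Y'')\Gamma(Z_j')^T$. The matrix $Z_j'$ vanishes between different groups. By (4),

$$\mathsf S(Y_j,\Sigma(Z_j'))=\mathsf S(Y',I)+\mathsf S(Y'',I)\le\mathsf S(Y_j,\Sigma(Z_j)).$$

Hence $\Delta(\Sigma(Z_j),\Sigma(Z_j'))\le6\sqrt m$.

The four rectangles $O_j\times E_j$ partition $O\times E$. Replace $Z_j$ by $Z_j'$ one rectangle at a time. By (8), the resulting $Z'$ satisfies $\Delta(\Sigma(Z),\Sigma(Z'))\le24\sqrt m$.

The matrix $Z'$ joins only adjacent cells, and $\Gamma(Z')^{-1}=\Gamma(-Z')$. So $K'=\Sigma(Z')$ and its inverse both vanish between cells whose indices differ by more than two. □

**PROPOSITION 3.1.** *Given $d\in\mathcal D$, we can find in polynomial time a list of feasible cuts, disjoint sets $P,Q,U$, and a number $\delta\ge n^{-O(1)}$ such that $d(P,Q)\ge\delta$ and*

$$\delta\,f(P;Q|U)\gtrsim\frac{\hat\phi\,\langle G,d\rangle}{\log^3n}.\tag{9}$$

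*Here $\hat\phi$ is the smallest ratio $f(S)/G(S)$ on the list.*

PROOF. *Step 1: an inequality on the line.* Fix $z$, and put $S_t=\{i:z_i\le t\}$ and $\delta_h=2^{-h}$. For an integer $H$, let $\Omega$ be the set of $t\in[0,1]$ at distance at least $3\delta_H$ from every $z_i$. Define $\mathcal E(K)=\int_\Omega\mu_K(S_t)\,dt$.

Suppose $K$ is $\ell$-local. Put $L_t=\{i:t-\ell<z_i\le t\}$ and $R_t=\{i:t<z_i\le t+\ell\}$. The zeros of $K^{-1}$ give

$$\mu_K(S_t\setminus L_t;S_t^c|L_t)=0,\qquad\mu_K(S_t;S_t^c\setminus R_t|R_t)=0.$$

By the chain rule, $\mu_K(S_t)=\mu_K(L_t;R_t|\emptyset)$. The zeros of $K$ make the windows $L_t\cup R_t$ independent when the thresholds are $3\ell$ apart. Therefore

$$\mathcal E(K)=\int_0^{3\ell}\mu_K\Big(\bigcup_tL_t;\bigcup_tR_t\,\Big|\,\emptyset\Big)du,$$

where the unions run over $t\in\Omega\cap(u+3\ell\mathbb Z)$. By (5) and Minkowski's inequality, any two $\ell$-local matrices satisfy

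$$\Big|\sqrt{\mathcal E(K)}-\sqrt{\mathcal E(K')}\Big|\le2\sqrt{3\ell}\,\Delta(K,K').\tag{10}$$

Now let $K$ be arbitrary. Put $K_0=K$, and for $1\le h\le H$ let $K_h$ be given by Lemma 3.2 at scale $\delta_h$. Both $K_{h-1}$ and $K_h$ are $6\delta_h$-local, and $\mathcal E(K_H)=0$. Summing (10) and applying the Cauchy–Schwarz inequality gives

$$\mathcal E(K)\lesssim H\sum_{h=1}^H\delta_h\,m_{\delta_h}(K).$$

The tests do not depend on $K$, so we may sum this over the terms of $f$. It follows that some scale and some test satisfy

$$\delta_h\,\mathbb E f(P;Q|U)\gtrsim H^{-2}\int_\Omega f(S_t)\,dt.\tag{11}$$

*Step 2: choosing the line.* Choose $j$ uniformly from $\{1,\dots,\lceil\log_2n\rceil\}$, and sample each point independently with probability $2^{-j}$. Let $z_i$ be the distance from $i$ to the sample, or $1$ if the sample is empty. Bourgain's argument [4, 15] gives

$$|z_i-z_{i'}|\le d_{ii'},\qquad\mathbb E|z_i-z_{i'}|\gtrsim d_{ii'}/\log n.$$

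So every $S_t$ is admissible. With probability $\gtrsim1/\log n$, we have $\int_0^1G(S_t)\,dt\gtrsim\langle G,d\rangle/\log n$.

Removing the complement of $\Omega$ decreases this integral by at most $6n^3\delta_H$. Since $\langle G,d\rangle\ge1$, this is at most half of the integral for a suitable $H=O(\log n)$.

Put all $S_t$ with $G(S_t)>0$ on the list, so that $f(S_t)\ge\hat\phi\,G(S_t)$ for every $t$. Sample $(P,Q)$ in every test at every scale. By (11) and (7), one of the samples satisfies (9) with probability at least $1/2$. Repeat polynomially many times and keep the largest value of $\delta f(P;Q|U)$. □

#### 3.3.2 Computing the parts

We next pass to small, well-separated parts. Let $b\ge8$ be an absolute constant, fixed in Section 3.4, and put $J=\lceil\sqrt{\log_2n}\,\rceil$.

**LEMMA 3.3.** *Suppose $d(P,Q)\ge\delta$. In polynomial time we can find disjoint sets $P',Q',U'$ and a radius $r\ge\delta b^{-2J}$ with*

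$$f(P';Q'|U')\ge2^{-6J}f(P;Q|U),$$

*together with partitions of $P'$ and $Q'$ into parts. Each part $a$ has a center $c_a\in a$ within distance $2r$ of all its points. Any two centers are more than $br/2$ apart.*

PROOF. For partitions $P=\bigcup_iP_i$ and $Q=\bigcup_jQ_j$, the chain rule gives

$$f(P;Q|U)=\sum_{i,j}f(P_i;Q_j\,|\,U\cup P_{<i}\cup Q_{<j}).\tag{12}$$

Put $r_j=\delta b^{-j}$. Call $j\in\{1,\dots,2J\}$ *good* for a point $x$ if the closed balls of $d$ satisfy $|B(x,r_{j-1})|\le2^J|B(x,r_j)|$. Since $n\le2^{J^2}$, fewer than $J$ indices are bad for $x$. Thus any two points share a good index.

Partition $P$ and $Q$ according to the set of good indices, and keep the largest term of (12). This loses a factor of at most $2^{4J}$. Some index $j$ is good for all remaining points; put $r=r_j$.

On each side, choose a maximal set of centers that are pairwise more than $2r$ apart. Assign every point to a center within distance $2r$. Say that two centers *conflict* if their distance is at most $br/2$.

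In any set of centers, take one, $x$, with the smallest $|B(x,r)|$. The balls of radius $r$ around $x$ and its conflicting centers in the set are disjoint and lie in $B(x,br)$. So there are at most $2^J$ of them. The conflict graph can therefore be colored greedily with $2^J$ colors.

Apply (12) again to the color classes, losing a factor of at most $2^{2J}$. Centers on opposite sides are at distance at least $\delta\ge br$. □

#### 3.3.3 Computing a minor

Each part may share much information with the rest even when every cut of the parts is small. This happens when all parts depend on one common factor. The next lemma removes this effect.

**LEMMA 3.4.** *Suppose $f(P';Q'|U')>0$. In polynomial time we can find a minor $g$ of $f$, whose ground set is the union of a subfamily $\mathcal B$ of the parts, and a union $S_0$ of members of $\mathcal B$, such that*

$$g(S_0)\gtrsim\frac{f(P';Q'|U')}{\log n},\qquad\sum_{a\in\mathcal B}g(a)\le32\,g(S_0).\tag{13}$$

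PROOF. Let there be $q$ parts. Let $g^*\ge f(P';Q'|U')$ be the largest value, given $U'$, of a cut that respects them. Give the parts independent uniform labels in $[0,1]$. Let $R_t$ be the union of the parts with label below $t$, and put

$$\eta(t)=\mathbb E\sum_v\omega_v\log\det K^{(v)}_{R_t|U'},\qquad\sigma=-\eta''.$$

Differentiating the multilinear extension twice gives

$$\sigma(t)=\sum_{a\ne a'}\mathbb E\,f\big(a;a'\,\big|\,U'\cup(R_t\setminus(a\cup a'))\big).$$

So $\sigma$ is a nonnegative combination of the polynomials $t^k(1-t)^{q-2-k}$.

For an interval $I=[u,u+2w]$, condition on $U'\cup R_u$ and keep the parts with labels in $I$. This defines $g$ and $\mathcal B$. Let $S_0$ be the union of the parts with labels in the left half of $I$. By independence of the labels,

$$\mathbb E\,g(S_0)=2\eta(u+w)-\eta(u)-\eta(u+2w)=\int_I\mathrm{dist}(t,\partial I)\,\sigma(t)\,dt,$$

$$\mathbb E\sum_{a\in\mathcal B}g(a)=2w\big(\eta'(u)-\eta'(u+2w)\big)=|I|\int_I\sigma(t)\,dt.$$

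Consider the intervals $[2^{-k-1},2^{-k}]$, $k\ge1$, and their reflections about $1/2$. Give each such interval the weight $M(I)=|I|\int_I\sigma$. The first identity for $[0,1]$, together with (7), shows that these weights sum to at least $g^*/8$.

For $t\le t'\le1/q$ we have $\sigma(t)\le4\sigma(t')$, and the same holds by reflection near $1$. So the weights decay geometrically within distance $1/q$ of the endpoints. The largest weight $M^*$ is therefore attained on an interval of length at least $1/(4q)$, and $M^*\gtrsim g^*/\log n$.

Double that interval about its midpoint. The doubled interval is covered by the original one and its two neighbors. For the doubled interval, the two identities give

$$\mathbb E\,g(S_0)\ge M^*/2,\qquad\mathbb E\sum_{a\in\mathcal B}g(a)\le8M^*.$$

Hence $g(S_0)-\frac1{32}\sum_ag(a)$ has mean at least $M^*/4$. By (2), it is never larger than $g^*$. So it is at least $M^*/8$ with probability $\gtrsim1/\log n$, and then (13) holds. We try all $O(\log n)$ candidate intervals repeatedly and keep the best sample. □

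The second inequality in (13) bounds the cost of making a cut respect the parts. Let $R$ be the ground set of $g$, and order it arbitrarily. For a point $i$ of a part $a$, let $a_{<i}$ be the set of earlier points of $a$, and define

$$\tau_i=g(i;R\setminus a\,|\,a_{<i}).$$

By the chain rule, $\sum_{i\in a}\tau_i=g(a)$.

**LEMMA 3.5.** *Let $S\subseteq R$, and let $S'$ be any union of parts. Then $g(S')\le g(S)+\sum_{i\in S\triangle S'}\tau_i$.*

PROOF. Let $h(\cdot|\cdot)$ denote the weighted sum of conditional log-determinants of the matrices of $g$. Enlarging the conditioning set can only decrease it. Put

$$N_1=S\cap S',\quad N_2=R\setminus(S\cup S'),\quad M_1=S'\setminus S,\quad M_2=S\setminus S'.$$

Then

$$g(S')-g(S)=\big[h(M_1|N_1)-h(M_1|N_2)\big]+\big[h(M_2|N_2)-h(M_2|N_1)\big].$$

Expand the first bracket by the chain rule. For $i\in M_1$ in the part $a$, we have $a\subseteq S'$. Hence

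$$a_{<i}\subseteq N_1\cup(M_1)_{<i},\qquad N_2\cup(M_1)_{<i}\subseteq a_{<i}\cup(R\setminus a).$$

So the term of $i$ is at most $h(i|a_{<i})-h(i|a_{<i}\cup(R\setminus a))=\tau_i$. The second bracket is symmetric. □

#### 3.3.4 Computing the affinity

Cuts that respect the parts are unchanged by an arbitrary linear transformation within each part. This freedom removes the condition number.

**LEMMA 3.6.** *Let $K$ be rational and positive definite, with its coordinates partitioned into parts. In polynomial time we can compute rational weights $w_{aa'}\ge0$ on pairs of parts such that every union $S$ of parts satisfies*

$$w(S)\le\mu_K(S),\qquad\|w\|_1\ge c_0\,\mu_K(S).$$

*Here $c_0>0$ is an absolute constant.*

PROOF. If $K$ is block diagonal, take $w=0$. Otherwise, for $s\in\{1,2,4,\dots\}$, define

$$B_s(X)=\frac1{2s+1}\sum_{k=-s}^sX(X+2^kI)^{-1},\qquad\Psi_s(X,X')=\sum_j\min\Big\{1,\frac{\log^2\theta_j}{s^2}\Big\},$$

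where $\theta_j$ are the eigenvalues of $X^{-1}X'$.

The scalar function $h\mapsto B_s(e^h)$ is increasing and equals $1/2$ at $h=0$. Its derivative is $\lesssim1/s$ everywhere and $\gtrsim1/s$ for $|h|\le s\log2$. Thus

$$\|B_s(X)-\tfrac12I\|_F^2\asymp\Psi_s(X,I).\tag{14}$$

Moreover, $\sum_ss\min\{1,x^2/s^2\}\asymp\min\{|x|,x^2\}\asymp\log\cosh(x/2)$. Therefore

$$\sum_ss\,\Psi_s(K,D_SKD_S)\asymp\mu_K(S).\tag{15}$$

This remains true if we stop the sum at the first $s$ exceeding $\log\mathrm{cond}(K)$, so we only use $s\le\mathrm{poly}$.

*Step 1: two matrix inequalities.* We claim that, for every diagonal sign matrix $D$,

$$\|B_s(X)-B_s(X')\|_F^2\lesssim\Psi_s(X,X'),\qquad\Psi_s(X,DXD)\le16\,\Psi_s(X,I).\tag{16}$$

For the first, write $X=LL^T$ and $X'=L\,\mathrm{diag}(\theta)L^T$. Obtain $X''$ from $X'$ by replacing with $1$ every $\theta_j$ such that $|\log\theta_j|>s$. Suppose there are $k_0$ of these. The exponential metric increasing property [3, Chapter 6] gives

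$$\|\log X-\log X''\|_F^2\le\sum_{|\log\theta_j|\le s}\log^2\theta_j.$$

A Lipschitz scalar function is Lipschitz on symmetric matrices in the Frobenius norm, with the same constant. This bounds $\|B_s(X)-B_s(X'')\|_F$ as required.

Next, $X''-X'$ has rank $k_0$. So each term of the average $B_s$ changes, between $X''$ and $X'$, by a matrix of rank at most $k_0$ and norm at most $1$. Hence $\|B_s(X'')-B_s(X')\|_F^2\le k_0$.

For the second inequality, let $\beta_1\ge\beta_2\ge\cdots$ be the absolute values of the log-eigenvalues of $X$. On a subspace of codimension at most $2j-2$, we have both $x^TXx\ge e^{-\beta_j}\|x\|^2$ and $x^TDXDx\le e^{\beta_j}\|x\|^2$. So the $(2j-1)$-th largest log-eigenvalue of $X^{-1}DXD$ is at most $2\beta_j$. The negative log-eigenvalues are bounded in the same way. Summing proves (16).

*Step 2: scaling.* For each $s$, we find a block diagonal $Y\succ0$ such that, for $X=Y^{-1/2}KY^{-1/2}$, the diagonal blocks carry at most half of $\|B_s(X)-\frac12I\|_F^2$.

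Let $h_j$ be the log-eigenvalues of $X$, and put

$$\Phi(Y)=\sum_j\int_0^{h_j}\big(B_s(e^u)-\tfrac12\big)du\asymp\sum_j\min\{|h_j|,h_j^2/s\}.$$

Up to an additive constant,

$$\Phi(Y)=\frac1{2s+1}\sum_k\log\det(K+2^kY)-\frac12\log\det Y.$$

The first term is concave in $Y$. Its gradient $\Xi=\frac1{2s+1}\sum_k2^k(K+2^kY)^{-1}$ satisfies $Y^{1/2}\Xi Y^{1/2}=I-B_s(X)$.

Start from $Y=I$. While the desired property fails, replace each block $Y_a$ by $(2\Xi_{aa})^{-1}$. Let $\zeta_j\in(0,1)$ be the eigenvalues of the diagonal blocks of $I-B_s(X)$. By concavity, such a step decreases $\Phi$ by at least

$$\frac12\sum_j(2\zeta_j-1-\log2\zeta_j)\ge\frac12\sum_j\big(\zeta_j-\tfrac12\big)^2\ge\frac14\|B_s(X)-\tfrac12I\|_F^2.$$

Initially $\Phi\le\mathrm{poly}$, so $|h_j|\le\mathrm{poly}$ throughout. By (14), each step therefore decreases $\Phi$ by a $1/\mathrm{poly}$ fraction.

On the other hand, choose a union $S$ of parts with $D_SKD_S\ne K$. By (16) and the rationality of $K$,

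$$\Phi\gtrsim\Psi_s(X,I)\gtrsim\Psi_s(K,D_SKD_S)\ge2^{-\mathrm{poly}}.$$

So the iteration stops after polynomially many steps. Call the final matrix $X_s$.

*Step 3: the weights.* For a small absolute constant $c$, put

$$w_{aa'}=c\sum_ss\,\|B_s(X_s)_{aa'}\|_F^2.$$

The squared norm equals $\mathrm{tr}(Y_a\Xi_{aa'}Y_{a'}\Xi_{a'a})$, so it is rational.

If $S$ is a union of parts, then $D_S$ commutes with $Y$. Hence $\Psi_s(X_s,D_SX_sD_S)=\Psi_s(K,D_SKD_S)$. By (16) and (15),

$$w(S)=\frac c8\sum_ss\,\|B_s(X_s)-B_s(D_SX_sD_S)\|_F^2\lesssim c\,\mu_K(S).$$

We choose $c$ so that $w(S)\le\mu_K(S)$. The stopping rule, (14), (16) and (15) then give

$$\|w\|_1\gtrsim\sum_ss\,\Psi_s(X_s,I)\gtrsim\sum_ss\,\Psi_s(K,D_SKD_S)\gtrsim\mu_K(S).\qquad\square$$

#### 3.3.5 Updating the metric

Call rational signed weights $W$ a *certificate of loss $\gamma$* for $(P,Q,U,\delta)$ if

$$W(S)\le f(S)\ \text{ for all }S,\qquad\langle W,d\rangle\ge\frac{\delta f(P;Q|U)}\gamma,\qquad\|W\|_1\le n^{O(1)}\langle W,d\rangle.\tag{17}$$

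The update is the relaxation method of [1]. Algorithm 1 summarizes the procedure.

---
**Algorithm 1: Solving (3)**

**Initialize:** any feasible cut $\hat S$, and its cut metric $d$.

**repeat** polynomially many times

1. Apply Proposition 3.1 to $d$. Replace $\hat S$ by the best cut seen so far. Stop if $f(\hat S)=0$.
2. Compute a certificate $W$ for $(P,Q,U,\delta)$.
3. Put $W^\circ=\frac{\langle G,d\rangle}{\langle W,d\rangle}W-G$. Stop if $W^\circ=0$.
4. Replace $d$ by the Euclidean projection of $d-W^\circ/(2\|W^\circ\|_2^2)$ onto $\mathcal D$.

**Output:** $\hat S$.

---

### 3.4 Theoretical Approximation Analysis

**PROPOSITION 3.2.** *If certificates of loss $\gamma$ can be computed in polynomial time, then Algorithm 1 approximates (3) within $O(\gamma\log^3n)$.*

PROOF. Let $\hat\phi=f(\hat S)/G(\hat S)$. By (9) and (17), every round has $\langle W,d\rangle\ge\hat\phi\langle G,d\rangle/\alpha$ for some fixed $\alpha=O(\gamma\log^3n)$.

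Let $S^*$ be optimal, with cut metric $d^*$. Suppose that $\hat\phi>2\alpha\phi^*$. We have $\langle W^\circ,d\rangle=0$, while

$$\langle W^\circ,d^*\rangle\le\frac\alpha{\hat\phi}f(S^*)-G(S^*)\le-\frac12.$$

So $W^\circ\ne0$, and the update decreases $\|d-d^*\|_2^2$ by at least $1/(4\|W^\circ\|_2^2)$. By (17), this is at least $n^{-O(1)}$. The squared distance starts below $n^2$, so there are only $n^{O(1)}$ such rounds. □

PROOF OF THEOREM 3.1. Given $(P,Q,U,\delta)$, apply Lemmas 3.3 and 3.4 to obtain a minor $g$ with ground set $R$ and parts $\mathcal B$. Apply Lemma 3.6 to every matrix of $g$, and add the results with the weights $\omega_v$. The resulting $w$ is dominated by $g$ on unions of parts, and by (13),

$$\|w\|_1\ge c_0\,g(S_0)\ge\frac{c_0}{32}\sum_i\tau_i.$$

Choose rational numbers $\tilde\tau_i\in[\tau_i,2\tau_i]$. Define $W$ as follows:

- Put weight $w_{aa'}$ on each pair of centers $\{c_a,c_{a'}\}$.
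- Put weight $-\tilde\tau_i$ on each pair $\{i,c_a\}$ with $i\in a\setminus\{c_a\}$.

For any $S\subseteq V$, let $S'$ be the union of the parts whose centers lie in $S$. The points of $(S\cap R)\triangle S'$ are exactly those that $S$ separates from their centers. By Lemma 3.5 and (2),

$$W(S)\le g(S')-\sum_{i\in(S\cap R)\triangle S'}\tau_i\le g(S\cap R)\le f(S).$$

Positive pairs have length more than $br/2$, and negative pairs have length at most $2r$. Fix $b=\max\{8,\lceil512/c_0\rceil\}$. Then

$$\langle W,d\rangle\ge\frac{br}2\|w\|_1-4r\sum_i\tau_i\ge\frac{br}4\|w\|_1\gtrsim\frac{\delta f(P;Q|U)}{b^{2J}\,2^{6J}\log n}.$$

Also $\|W\|_1\lesssim\|w\|_1$ and $r\ge n^{-O(1)}$. So $W$ is a certificate of loss $e^{O(\sqrt{\log n})}$, and Proposition 3.2 finishes the proof. □

Theorem 3.2 uses a simpler affinity, which has a closed form. Write $\nu_K(P;Q|U)=\sum_j\rho_j^2$. Note that $\nu_K\le\mu_K$.

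**LEMMA 3.7.** *In polynomial time we can compute rational weights $W\ge0$ on $P\times Q$ with total weight $\nu_K(P;Q|U)/12$ and with $W(S)\le\mu_K(S)$ for all $S$.*

PROOF. By (2), we may pass to the minor and assume $V=P\cup Q$ and $U=\emptyset$. Regard $K$ as a Gram matrix. Apply Gram–Schmidt separately to $P$ and to $Q$, obtaining unit vectors $u_i$. Put $W_{ij}=\langle u_i,u_j\rangle^2/12$ for $i\in P$ and $j\in Q$. These weights are rational and have the stated total.

Fix $S$. Using the same order, apply Gram–Schmidt separately to the four sets $P\cap S$, $P\setminus S$, $Q\cap S$ and $Q\setminus S$, obtaining vectors $\tilde u_i$.

The inner product $\langle u_i,\tilde u_i\rangle$ is the ratio of the two residual lengths of point $i$. Write it as $e^{-\xi_i/2}$, with $\xi_i\ge0$. Then $\|u_i-\tilde u_i\|^2\le\xi_i$. A product of squared residual lengths is a Gram determinant, so

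$$\sum_{i\in P}\xi_i=\mu_K(P\cap S;P\setminus S|\emptyset)\le\mu_K(S).$$

The same bound holds for $Q$.

Let $U_1,\tilde U_1$ collect the vectors of $P\cap S$, and let $U_2,\tilde U_2$ collect those of $Q\setminus S$. All four matrices have orthonormal columns. Hence

$$\|U_1^TU_2\|_F\le\|\tilde U_1^T\tilde U_2\|_F+\|U_1-\tilde U_1\|_F+\|U_2-\tilde U_2\|_F.$$

Here $\|\tilde U_1^T\tilde U_2\|_F^2=\nu_K(P\cap S;Q\setminus S|\emptyset)\le\mu_K(S)$. Square the inequality and add the corresponding one for $P\setminus S$ and $Q\cap S$. This gives $12W(S)\le3(2+1+1)\mu_K(S)$. □

PROOF OF THEOREM 3.2. Add the graphs of Lemma 3.7 with the weights $\omega_v$. Every edge has length at least $\delta$. So we obtain a certificate of loss $12\gamma$ whenever

$$f(P;Q|U)\le\gamma\sum_v\omega_v\,\nu_{K^{(v)}}(P;Q|U).\tag{18}$$

(a) The numbers $e^{\lambda_j}$ are generalized eigenvalues of $K_{P|U}$ relative to $K_{P|U\cup Q}$. Hence $\lambda_j\le\log\kappa$. Since $\lambda\le(1+\lambda)(1-e^{-\lambda})$, inequality (18) holds with $\gamma=1+\log\kappa$.

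(b) For $0<p<2$, the power $t^{p/2}$ is a positive constant times $\int_0^\infty\log(1+t/s)\,s^{p/2-1}ds$. So $f$ is a constant times

$$\int_0^\infty\mu_{sI+A^TA}\;s^{p/2-1}\,ds.$$

By data processing, $\mu_{sI+A^TA}(S)$ is nonincreasing in $s$. The integral is therefore within an absolute factor of $\sum_k2^{kp/2}\mu_{K^{(k)}}$, where $K^{(k)}=2^kI+A^TA$.

We next truncate this sum. If $A_S^TA_{S^c}=0$, all its terms vanish. Otherwise its $k=0$ term is at least $2^{-\mathrm{poly}}$. In both cases

$$\mu_{K^{(k)}}(S)\le n\log(1+2^{-k}\|A\|^2),$$

and for $2^k\ge\|A\|^2$ we have $\mu_{K^{(k)}}(S)\le2\cdot4^{-k}\|A^TA\|_F^2$. So we may keep only $|k|\le k_{\max}$, where $k_{\max}$ is polynomial in the input length and $1/p$, and $2^{k_{\max}}\ge\|A\|^2$. We may also round the weights to rationals. Both changes cost a constant factor.

Fix $P,Q,U$, and let $\lambda_j^{(k)}$ be the values $\lambda_j$ for $K^{(k)}$ in decreasing order. We have $K^{(k)}\preceq K^{(k+1)}\preceq2K^{(k)}$, and Schur complements are monotone. Hence $\lambda_j^{(k+1)}\ge\lambda_j^{(k)}-\log2$.

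If $\lambda_j^{(k)}\ge\log2$, it follows that $\rho_j^2\ge1/2$ at no fewer than $\lfloor\lambda_j^{(k)}/\log2\rfloor$ indices $k'\ge k$. Each such index has $2^{k'}\le\|A\|^2$. If $\lambda_j^{(k)}<\log2$, then $\rho_j^2\ge\lambda_j^{(k)}/2$ at $k$ itself. Therefore

$$\mu_{K^{(k)}}(P;Q|U)\le3\sum_{k\le k'\le k_{\max}}\nu_{K^{(k')}}(P;Q|U).$$

Multiplying by $2^{kp/2}$ and summing over $k$ gives (18) with $\gamma=O(1/p)$. Proposition 3.2 finishes both parts. □

### 3.5 Computational Cost

Every minor used above is a Schur complement of an input matrix, so it has polynomial bit length. Every nonzero value of $f(P;Q|U)$ is at least $2^{-\mathrm{poly}}$. It thus suffices to evaluate logarithms to polynomially many bits.

In Lemma 3.6, the spectrum of $Y$ stays within $2^{\pm\mathrm{poly}}$, and each step decreases $\Phi$ by at least $2^{-\mathrm{poly}}$. We may therefore round $Y$ to polynomially many bits after every step and retain half of the decrease.

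In Algorithm 1, we likewise round the vector before projecting it. The projection is a convex quadratic program and is solvable exactly in polynomial time [12]. Each random trial succeeds with probability $\gtrsim1/\log n$, so polynomially many repetitions give the stated success probability.

## 4. SUBSPACE CLUSTERING WITH LOG-DETERMINANT CUTS

We pass from sparsest to balanced cuts by the standard procedure of [13, 27]. Let $\alpha$ be the ratio of Algorithm 1.

---
**Algorithm 2: Balanced clustering**

1. Set $T=\emptyset$.
2. While $|T|<n/4$, run Algorithm 1 with all pairs in $V\setminus T$ as demands. Add to $T$ the side of its cut that has fewer points of $V\setminus T$.
3. **Output:** $T$.

---

**COROLLARY 4.1.** *Suppose an admissible cut $S^*$ has at least $n/3$ points on each side. Then Algorithm 2 returns an admissible cut $T$ with at least $n/4$ points on each side and $f(T)\le90\,\alpha f(S^*)$.*

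PROOF. In each round, $S^*$ has at least $n/12$ points of $V\setminus T$ on each side. So $\phi^*\le144f(S^*)/n^2$. A round that adds $t$ new points therefore uses a cut of value at most $144\,\alpha f(S^*)\,t/n$. At the end, $n/4\le|T|\le5n/8$. Since $f$ is nonnegative and submodular, it is subadditive, and we may sum over the rounds. □

Two other objectives are special cases.

*Representation matrices.* Let $X$ be any rational square matrix, such as a representation computed by [20]. Take $K=\Sigma(X)$, and link the two coordinates that belong to each point. Then

$$\mu_K(S)=F(X_{S,S^c})+F(X_{S^c,S}).$$

So we can approximately minimize the log-determinant rank of the off-diagonal blocks of $X$.

*Exact rank.* Let $\Pi$ be the projector onto the row space of $A$, and let $\zeta_j$ be the eigenvalues of $\Pi_S$. Then

$$\mu_{I+t\Pi}(S)=\sum_j\log\Big(1+\frac{t^2\zeta_j(1-\zeta_j)}{1+t}\Big).$$

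Exactly $\dim(\mathrm{span}A_S\cap\mathrm{span}A_{S^c})$ terms are nonzero. For a suitable $t=2^{\mathrm{poly}}$, each of them lies between $\frac12\log t$ and $\log t$. So Theorem 3.1 also applies to this dimension.

We finish with recovery from noisy data. Exact rank is of no use here, since a generic perturbation destroys it. Theorem 3.2(a) does not suffice either, since the margin $\theta$ below may be exponentially small.

**THEOREM 4.1.** *Let $A=B+E$ be rational, with $\|B\|\le1$. Suppose that $V$ is partitioned into $V_1$ and $V_2$, with $|V_i|\ge\max\{2k,n/3\}$. Assume the following.*

- *The columns of $B$ in $V_i$ lie in a $k$-dimensional subspace $L_i$.*
- *Every $k$ columns of $B$ in $V_i$ have smallest singular value at least $\theta>0$.*
- *We are given a rational $\varepsilon>0$ with $4\|E\|_F\le\varepsilon\le\theta^4/2$.*

*Let $\alpha_j$ be the principal angles between $L_1$ and $L_2$, and put*

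$$s=1+\frac1{\log(1/\varepsilon)}\sum_{j=1}^k\log\frac{1+\varepsilon^2}{\sin^2\alpha_j+\varepsilon^2}.$$

*There is an absolute constant $c_1$ such that, if $t=e^{c_1\sqrt{\log n}}s<k/2$, then Algorithm 2 applied to $K=\varepsilon^2I+A^TA$ misassigns at most $t$ points of each cluster, up to exchanging the labels.*

A shared direction contributes about $2$ to $s$. A positive angle contributes at most $2\log(1/\sin\alpha_j)/\log(1/\varepsilon)$. So when $n$ is polynomial in $k$ and $\varepsilon$ is small enough, the subspaces may share $k^{1-o(1)}$ dimensions.

PROOF. Put $K_B=\varepsilon^2I+B^TB$. Since $\|BK_B^{-1/2}\|\le1$ and $\|K_B^{-1/2}\|\le1/\varepsilon$,

$$\|K_B^{-1/2}(K-K_B)K_B^{-1/2}\|_F\le\frac12+\frac1{16}.$$

It follows that $\Delta(K,K_B)\le1$. By (5), each of $\mu_K$ and $\mu_{K_B}$ is at most twice the other plus $8$.

*The true partition has a small value.* The matrix $K_B$ is the covariance of $B^Ty+\varepsilon\xi$, where $y$ and $\xi$ are independent standard Gaussian vectors. Let $U_i$ be an orthonormal basis of $L_i$. Because $\|B\|\le1$, the coordinates in $V_i$ can be generated from $U_i^Ty+\varepsilon\xi_i$, with $\xi_i$ standard Gaussian, by a linear map and independent noise. Data processing gives

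$$\mu_{K_B}(V_1)\le-\sum_j\log\Big(1-\frac{\cos^2\alpha_j}{(1+\varepsilon^2)^2}\Big)\le s\log(1/\varepsilon).$$

By Theorem 3.1 and Corollary 4.1, the output $T$ satisfies $\mu_{K_B}(T)\le t\log(1/\varepsilon)$ if $c_1$ is large enough.

*Splitting a cluster is expensive.* Suppose $T$ leaves at least $u\le k$ points of $V_i$ on each side. Choose $P\subseteq V_i\cap T$ and $Q\subseteq V_i\setminus T$ of size $u$. Let $U$ consist of $k-u$ further points of $V_i$.

The margin assumption gives $(K_B)_{P|U}\succeq\theta^2I$. It also gives $B_P=B_{Q\cup U}Z$ with $\|Z\|\le1/\theta$. Hence

$$(K_B)_{P|U\cup Q}\preceq\varepsilon^2(I+Z^TZ)\preceq2\varepsilon^2\theta^{-2}I.$$

By (2),

$$\mu_{K_B}(T)\ge u\log\frac{\theta^4}{2\varepsilon^2}\ge u\log(1/\varepsilon).$$

So $u\le t$. Since $t<k$, each cluster has at most $t$ points on its minority side. If both majorities were on the same side, the other side would have at most $2t<k\le n/4$ points. This contradicts Corollary 4.1. □

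## 5. CONCLUSION

We have shown that the sparsest cut defined by the log-determinant rank approximation can be approximated within $n^{o(1)}$ on every rational input. Conditioning affects the running time through the input length, but it does not affect the ratio. The affinities come from rescaling well-separated groups of points, and negative edges account for the cuts that split those groups.

We did not obtain a polylogarithmic ratio for the log-determinant at arbitrary conditioning. Apart from logarithmic factors, the loss comes entirely from Lemma 3.3. Whether it can be removed, as it can for Schatten-$p$ objectives with fixed $0<p<2$, remains open.
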